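\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\calclayout

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cM{\mathcal{M}}
\def\vs{\varsigma}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The number of detectors in photoacoustic tomography]{The sharp number of detectors in compressed sensing photoacoustic tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
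\subjclass{35R30}

\begin{document}

\begin{abstract}
In photoacoustic tomography, the initial pressure of a wave in $\bR^3$ is reconstructed from time traces recorded by small detectors. Felisi showed that about $s$ random detectors suffice for a source with $s$ nonzero wavelet coefficients. We prove that, on a closed strictly convex surface and at resolution $1/q$, the correct number is $\min\{s,\sqrt{sq}\}$, up to logarithmic factors. No assumption is made on the positions or the signs of the coefficients. This number suffices for exact recovery by $\ell^1$-minimization, and for Lipschitz stable recovery by an explicit iterative method when the noise is not adapted to the sample. With fewer detectors, no nonadaptive placement and no algorithm is stable. As a consequence, the optimal error for bounded images of bounded variation from $m$ detectors is $m^{-1/3}$, up to logarithms. The gain comes from the fact that a wavefront cannot focus on two opposite sides of the surface.
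\end{abstract}

\maketitle

\section{Introduction}
Photoacoustic tomography (PAT) images the optical absorption of a tissue through the sound that it emits after a laser pulse \cite{kuchment}. The sound is recorded by small detectors placed around the sample. Fine sampling in time is cheap, whereas each new detector position costs either another channel or another pulse. Compressed sensing (CS) has therefore been used, at least since \cite{provost}, to reduce the number of positions. In this paper we determine how far this number can be reduced under a wavelet sparsity prior.

\subsection{Mathematical model and sampling issues}
The pressure solves
\begin{equation}\label{eq:wave}
u_{tt}-\Delta u=0\ \text{ in }\bR^3\times(0,\infty),\qquad u(\cdot,0)=u_0,\qquad u_t(\cdot,0)=0,
\end{equation}
and is observed on the boundary $\Sigma$ of a strictly convex domain containing the source. Images of resolution $1/q$, with $q=2^{j_0}$, are spanned by $n\asymp q^3$ wavelets. A full array at this resolution has about $q^2$ detectors.

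Felisi \cite{felisi} proved that a source with $s$ nonzero wavelet coefficients is stably recovered by $\ell^1$-minimization from $m\gtrsim s\cdot(\text{log factors})$ random detectors. This is the familiar scaling of CS, but here it saves nothing once $s\gtrsim q^2$. An image with a jump across a single smooth surface already has that many coefficients. On the other hand, each detector records about $q$ useful numbers, so counting unknowns only suggests that $m\gtrsim s/q$ is needed. The question is whether the time variable can replace detectors, and to what extent.

\subsection{Main contribution}
For $s\ge q$, the answer is the geometric mean of these two bounds. Put
\begin{equation}\label{eq:mstar}
m_*=m_*(s)\coloneqq\min\{s,\sqrt{sq}\}.
\end{equation}
The following is an informal version of Theorems~\ref{thm:main}, \ref{thm:l1} and \ref{thm:lower}.

\begin{theorem*}
Suppose that $m\gtrsim m_*\cdot(\text{log factors})$ detectors are drawn at random. Then any given $s$-sparse source is recovered with high probability, with a Lipschitz constant independent of $s$ and $q$. For $s\geq q$, the same number of detectors gives exact recovery by the $\ell^1$-minimization problem of \cite{felisi}.

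If $m\ll m_*$, then for every nonadaptive choice of $m$ detectors and every reconstruction method, the noise is amplified by at least a power of $m_*/m$.
\end{theorem*}

\begin{remark}
For $s\ge q$, formula \eqref{eq:mstar} reads
\[
\frac{m_*}{q^2}\asymp\sqrt{\frac{s}{n}}.
\]
Thus the fraction of the array that must be read is the square root of the fraction of nonzero coefficients. Subsampling is possible up to $s\approx q^3$ rather than $s\approx q^2$, apart from logarithms. For $s\asymp q^2$, about $q^{3/2}$ detectors out of $q^2$ are necessary and sufficient.
\end{remark}

We also find the optimal rate for bounded images of bounded variation, a class that includes piecewise smooth images. Up to logarithms, it is $m^{-1/3}$ (Corollary~\ref{cor:bv}).

\subsection{Comparison with the literature}
The closest work is \cite{felisi}, whose model of sources, detectors and sampling we keep. It builds on the theory of \cite{split1,split2}, in which the number of measurements is at least proportional to $s$ even when each measurement is a function. Our lower bound shows that the result of \cite{felisi} is optimal, up to logarithms, for $s\le q$. Our upper bounds improve it by the factor $\sqrt{s/q}$ in the remaining range. Sampling rates without sparsity are studied in \cite{mathison}.

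A time trace is a block of measurements in the sense of \cite{bigot,boyer}. The conditions in those works involve coherence parameters that depend on the support of the signal. They can be favourable for special supports, whereas we seek a bound valid for every support. Measurements through patterns spread over the surface \cite{sandbichler,haltmeier,arridge,campodonico} form a different acquisition model, to which our lower bound does not apply.

Several of our tools are known. The twofold redundancy of data on a closed surface is classical \cite{pan,stefanov}. Our back-projections use the solid angle weight of \cite{xuwang} and are analysed by the method of Beylkin \cite{beylkin}. Counting the pairwise intersections of thin sets is in the spirit of C\'ordoba \cite{cordoba}. Medians and iteration with fresh samples come from sparse sketching \cite{charikar,gilbert}. The golfing scheme is due to Gross \cite{gross} and was adapted to CS in \cite{candesplan}. The Neumann series in the Appendix follows an idea from irregular sampling \cite{feichtinger}. To our knowledge, the threshold \eqref{eq:mstar} is new, as is the use of opposite detectors to reach it.

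\subsection{Main elements in the analysis}
The obstacle is focusing. If $s\lesssim q^2$ wavelets lie on a sphere centred at a detector, their waves can reach it in phase. This detector then receives about $s$ times the average energy, so no restricted isometry property can be expected for $m\ll s$. However, every wavefront travels in two opposite directions, and a front that focuses in one of them spreads out in the other. The proofs use this as follows.
\begin{itemize}
\item Two spheres with well separated centres meet only $O(q)$ common wavelets. It follows that any $s$ wavelets can be assigned to sides of $\Sigma$ so that no detector receives more than $O(\sqrt{sq})$ of its assigned wavelets at once (Proposition~\ref{prop:split}). The support is unknown, but a linear program finds a sufficiently good assignment from the data.
\item For $\ell^1$-minimization, we build a dual certificate in two stages. The sampling error of a first group of detectors is corrected from the opposite side by a second group. This lowers the error in each coefficient from the usual order $1/\sqrt m$ to about $\sqrt q/m$ (Proposition~\ref{prop:step}).
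\item For the lower bound, we use a box of Knapp type, filled with parallel plates. Its waves are essentially confined to a narrow beam in both directions, and this beam meets too few detectors.
\end{itemize}

\subsection{Structure of the paper}
Sec.~\ref{sec:setting} contains the setting and the statements. The proofs are in Sec.~\ref{sec:proofs}, except for that of Lemma~\ref{lem:transfer}, which is in Appendix~\ref{app}.

\section{Setting and main results}\label{sec:setting}
Sources and data are real valued, and norms without a subscript are $L^2$ norms. Constants may depend on the domain, on the wavelet basis and on the constant $C_{\rm ecc}$ below. They never depend on $j_0$, $s$ or $m$.

\subsection{Wavelet dictionary and sparsity}
Let $\psi,\phi\in C_c^2(\bR)$ be the scaling function and the mother wavelet of an orthonormal wavelet basis \cite{daubechies}, and consider the associated separable basis of $L^2(\bR^3)$. Its elements of level $j\ge0$ are
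\[
2^{3j/2}f_1(2^jy_1-n_1)f_2(2^jy_2-n_2)f_3(2^jy_3-n_3),\qquad f_i\in\{\psi,\phi\},\ n_i\in\bZ,
\]
where $f_1=f_2=f_3=\psi$ is allowed only for $j=0$. We keep the elements whose support meets the unit ball $B_1$, and let $K$ be the closure of the union of their supports.

Fix $j_0\ge1$ and put $q=2^{j_0}$. Let $(\phi_\lambda)_{\lambda\in\Lambda}$ be the retained elements of level at most $j_0$, let $\cM$ be their span, and let $n=|\Lambda|\asymp q^3$. We write $h_\lambda=\ip{h}{\phi_\lambda}$ and $\Phi h=(h_\lambda)_{\lambda\in\Lambda}$. Expanding in the scaling functions of level $j_0+1$ gives
\begin{equation}\label{eq:bernstein}
\|\Delta h\|\lesssim q^2\|h\|,\qquad h\in\cM.
\end{equation}
For $1\le s\le n$, an element $v\in\cM$ is \emph{$s$-sparse} if $\Phi v$ has at most $s$ nonzero entries. With minima over such $v$, we set
\[
\sigma_s(u_0)_2\coloneqq\min_v\|u_0-v\|,\qquad \sigma_s(u_0)_1\coloneqq\min_v\|\Phi(u_0-v)\|_1 .
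\]
The first quantity includes the error of truncation at level $j_0$.

\subsection{PDE model for PAT}
Let $\Omega\supset K$ be a smooth, bounded, strictly convex domain. Let $\Sigma=\partial\Omega$, with outer normal $\nu$, area $|\Sigma|$ and \emph{normalized} surface measure $\sigma$. Fix an open set $\Omega_0$ with $K\subset\Omega_0\Subset\Omega$, and put $d_0=d(\Omega_0,\Sigma)$.

By Kirchhoff's formula, the trace at $x\in\Sigma$ of the solution of \eqref{eq:wave} with datum $f\in C_c^2(\Omega_0)$ is
\[
U_xf(t)=\frac1{4\pi}\,\partial_t\Big(t\int_{S^2}f(x+t\theta)\diff\theta\Big),\qquad t>0 .
\]
We use the same formula for $f\in C^1_c(\Omega_0)$. The trace is supported in $[d_0,\diam\Omega]$. We observe it on $(0,T)$ with $T\ge\diam\Omega$, and extend all traces by zero to $\bR$. For smooth $g$,
\begin{equation}\label{eq:dual}
\int_\bR g(t)\,U_xf(t)\diff t=-\int\frac{g'(|x-y|)}{4\pi|x-y|}f(y)\diff y .
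\end{equation}
We put $Uf(x,t)=U_xf(t)$ and $Y=L^2(\Sigma\times\bR,\sigma\otimes\mathrm dt)$.

\subsection{Detectors and measurements}
The \emph{detectors} are closed Lipschitz sets $E_1,\dots,E_N$ of positive area that partition $\Sigma$ up to null sets. As in \cite{felisi}, we assume that
\begin{equation}\label{eq:det}
\diam E_i\le C_{\rm ecc}|E_i|^{1/2},\qquad \diam E_i\le\mu/q,
\end{equation}
where $\mu\in(0,1]$ is a sufficiently small constant. Let $P$ be the orthogonal projection that replaces a function by its average on each detector, at each time. Let $A_if$ be the average of $U_xf$ over $x\in E_i$. We also write $A_x=A_i$ for $x\in E_i$, so that $A_xf=PUf(x,\cdot)$.

We use two results from \cite{felisi}. The first is based on \cite{haltmeiernguyen}.

\begin{proposition}[{\cite[Propositions 2.2 and 3.2]{felisi}}]\label{prop:known}
We have $\|Uf\|_Y\asymp\|f\|$ for $f\in L^2(\Omega_0)$. Moreover, for each $\epsilon>0$ there is $\mu>0$ such that \eqref{eq:det} implies $\|(I-P)Uh\|_Y\le\epsilon\|h\|$ for all $h\in\cM$.
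\end{proposition}

The measurements are
\begin{equation}\label{eq:data}
y_k=A_{i_k}u_0+\varepsilon_k\in L^2(0,T),\qquad k=1,\dots,m .
\end{equation}
In the \emph{random design}, the indices $i_k$ are independent and $\bP(i_k=i)=\sigma(E_i)$. In this case we also draw, independently, a uniform point $x_k$ in each $E_{i_k}$. The points $x_k$ are then independent with law $\sigma$, and $A_{i_k}=A_{x_k}$.

\subsection{Main results}
The first result gives Lipschitz stability. The reconstruction method, described in Sec.~\ref{sec:decoder}, consists of $R$ rounds. Each round uses back-projections, medians, one linear program and one hard thresholding. It requires no knowledge of the support or of the noise level.

\begin{theorem}\label{thm:main}
There are constants $\mu,C>0$ such that the following holds under \eqref{eq:det}. Let $u_0\in L^2(K)$, $1\le s\le n$, $\gamma\in(0,1)$, and let $R\ge1$ be an integer. Consider the random design. Suppose that the pairs $(i_k,\varepsilon_k)$, $k=1,\dots,m$, are independent and that $\bE\|\varepsilon_k\|^2\le\beta^2$ for all $k$. If
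\[
m\ge C\min\{s,\sqrt{sq}\}\;R\,\big(j_0+\log(R/\gamma)\big),
\]
then, with probability at least $1-\gamma$, the output $\widehat u$ of the method satisfies
\[
\|\widehat u-u_0\|\le C\big(\sigma_s(u_0)_2+\beta\big)+2^{-R}\|u_0\| .
\]
\end{theorem}

\begin{remark}
The noise need not be centred, and $\varepsilon_k$ may depend on $i_k$. Thus the theorem covers independent random noise, arbitrary errors fixed in advance, and systematic errors attached to the detectors. It excludes errors chosen with knowledge of the whole sample. Taking $R\asymp j_0$ makes $2^{-R}$ smaller than any prescribed power of $1/q$.

The approximation term is also stronger than the one in \cite[Theorem 2.4]{felisi}. Indeed, $\sigma_{2s}(u_0)_2\le\sigma_s(u_0)_1/\sqrt s+d(u_0,\cM)$, whereas in that theorem the truncation error $d(u_0,\cM)$ is multiplied by a factor $\gtrsim q$.
\end{remark}

The second result concerns $\ell^1$-minimization and allows arbitrary noise. We state it for $s\ge q$, since the other range is covered by \cite{felisi}.

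\begin{theorem}\label{thm:l1}
There are constants $\mu,C>0$ such that the following holds under \eqref{eq:det}. Let $u_0\in\cM$, $q\le s\le n$ and $\gamma\in(0,1)$. Consider the random design with
\[
m\ge C\sqrt{sq}\;j_0\big(j_0+\log(1/\gamma)\big).
\]
With probability at least $1-\gamma$, for every $\eta\geq0$ and all errors with $\frac1m\sum_k\|\varepsilon_k\|^2\le\eta^2$, every solution $\widehat u$ of
\[
\min_{v\in\cM}\|\Phi v\|_1\quad\text{subject to}\quad\frac1m\sum_{k=1}^m\|A_{i_k}v-y_k\|^2\le\eta^2
\]
satisfies
\[
\|\widehat u-u_0\|\le 12\,\sigma_s(u_0)_1+Cq^{3/2}\big(j_0+\log(1/\gamma)\big)^{1/2}\eta .
\]
In particular, $\widehat u=u_0$ if $u_0$ is $s$-sparse and $\eta=0$.
\end{theorem}

The third result shows that $m_*$ cannot be lowered. A \emph{decoder} is any measurable, possibly randomized, map from $(i_k,y_k)_{k\le m}$ to an estimate $\widehat u\in L^2(\bR^3)$.

\begin{theorem}\label{thm:lower}
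Suppose that $\psi,\phi\in C^{2\kappa}$ for an integer $\kappa\ge1$, and that $\diam E_i\le1/q$ for all $i$. There are constants $c,C>0$ such that the following holds for $1\le s\le n$ and $m\le c\,m_*$. For every joint law of $(i_1,\dots,i_m)$ and every decoder, there are an $s$-sparse $u_0\in\cM$ with $\|u_0\|\le C$, and deterministic $e_1,\dots,e_N\in L^2(0,T)$, such that the data \eqref{eq:data} with $\varepsilon_k=e_{i_k}$ satisfy
\[
\frac1m\sum_{k=1}^m\bE\|\varepsilon_k\|^2\le C\Big(\frac m{m_*}\Big)^{\kappa/5},\qquad
\bP\big(\|\widehat u-u_0\|\ge c\big)\ge\frac12 .
\]
\end{theorem}

\begin{remark}
The case $\kappa=1$ is our standing assumption, and the errors in Theorem~\ref{thm:lower} are of the type allowed in Theorem~\ref{thm:main}. Hence a Lipschitz constant independent of $s$ and $q$ requires $m\gtrsim m_*$. If $m\le q^{-\epsilon}m_*$, the noise is amplified by $\gtrsim q^{\epsilon\kappa/10}$. For smooth enough wavelets, this also rules out the polynomial stability of Theorem~\ref{thm:l1}.

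Both upper bounds are nonuniform, in that the source is fixed before the detectors are drawn. We do not claim that one draw works for all sparse sources, nor that the error bound in Theorem~\ref{thm:l1} is optimal.
\end{remark}

\subsection{Images of bounded variation}
Let $\mathcal B$ be the set of functions supported in $B_1$ with $\|u_0\|_\infty\le1$ and with total variation $|Du_0|(\bR^3)\le1$.

\begin{corollary}\label{cor:bv}
Let $m$ be large. Suppose that the detectors satisfy the first condition in \eqref{eq:det} and have diameter at most $1/m$.
\begin{enumerate}
\item With the design and the noise of Theorem~\ref{thm:main}, there is a decoder such that, for each $u_0\in\mathcal B$, with probability at least $1-1/m$,
\[
\|\widehat u-u_0\|\lesssim\beta+m^{-1/3}(\log m)^{2/3}.
\]
\item Let $H\ge1$. Suppose that some design and decoder achieve $\|\widehat u-u_0\|\le H\beta+\epsilon$ with probability greater than $1/2$, for all $u_0\in\mathcal B$ and all errors of the form $\varepsilon_k=e_{i_k}$, where $\beta^2=\frac1m\sum_k\bE\|\varepsilon_k\|^2$. Then $\epsilon\ge c_H\,m^{-1/3}(\log m)^{-1/2}$, provided that $m$ is large in terms of $H$.
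\end{enumerate}
\end{corollary}

For comparison, the coefficient estimates of Sec.~\ref{sec:bv}, inserted in the bound of \cite{felisi}, give the exponent $1/4$ even if the factor in front of the truncation error is ignored.

\section{Proofs}\label{sec:proofs}
We begin with an estimate for a single trace.

\begin{lemma}\label{lem:trace}
Let $x\in\Sigma$ and $f\in C_c^{i+1}(\Omega_0)$. If each sphere centred at $x$ meets $\supp f$ in a set of area at most $a$, then $\|\partial_t^iU_xf\|\lesssim a^{1/2}\|f\|_{H^{i+1}}$.
\end{lemma}
\begin{proof}
Differentiate the formula for $U_xf$, recalling that $t\asymp1$ on its support. Then apply the Cauchy--Schwarz inequality on each sphere and integrate in $t$.
\end{proof}

The part of a sphere inside a convex body has area at most that of the boundary of the body. Hence, for $\phi_\lambda$ of level $j$,
\begin{equation}\label{eq:coh}
\|U_x\phi_\lambda\|\lesssim1,\qquad\|\partial_tU_x\phi_\lambda\|\lesssim2^j .
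\end{equation}
The first of these is the coherence bound of \cite{felisi}.

\subsection{Assigning wavelets to opposite sides}
For $\alpha\in\{1,2,3\}$ and $\vs\in\{+,-\}^3$, define
\begin{gather*}
\Gamma_\lambda^{\alpha,\pm}=\big\{(x,t)\in\Sigma\times\bR:\ |x-y|=t\text{ and }\pm(x-y)_\alpha\ge t/2\text{ for some }y\in\supp\phi_\lambda\big\},\\
\Gamma_{\lambda,\vs}=\bigcup_{\alpha=1}^3\Gamma_\lambda^{\alpha,\vs_\alpha}.
\end{gather*}
Thus $\vs$ selects one of two opposite sides for each coordinate axis. The set $\Gamma_{\lambda,\vs}$ records where and when the wave of $\phi_\lambda$ reaches the selected sides.

\begin{proposition}\label{prop:split}
There is a constant $C_0$ such that each $S\subset\Lambda$ with $|S|\le s$ admits a map $\vs\colon S\to\{+,-\}^3$ satisfying
\[
\#\{\lambda\in S:(x,t)\in\Gamma_{\lambda,\vs(\lambda)}\}\le C_0\,m_*(s)\qquad\text{for all }(x,t).
\]
\end{proposition}
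\begin{proof}
The bound $s$ is trivial, so we prove the bound $C_0\sqrt{sq}$. Fix $\alpha$. We claim that, for all $(x,t)$ and $(x',t')$,
\begin{equation}\label{eq:pairs}
\#\{\lambda\in\Lambda:(x,t)\in\Gamma_\lambda^{\alpha,+},\ (x',t')\in\Gamma_\lambda^{\alpha,-}\}\lesssim q .
\end{equation}
All but $O(1)$ wavelets have a support of diameter at most $d_0/2$. If one of these is counted in \eqref{eq:pairs}, then $x_\alpha-x'_\alpha\ge d_0/2$. The support of a counted wavelet of level $j$ lies in the set where $r=|x-y|$ and $r'=|x'-y|$ are within $C2^{-j}$ of $t$ and $t'$, respectively. After integration around the axis through $x$ and $x'$, the volume element is $2\pi rr'|x-x'|^{-1}\diff r\diff r'$. So this set has volume $\lesssim2^{-2j}$, even if the spheres are tangent. The supports of level $j$ have volume $\asymp2^{-3j}$ and bounded overlap. Hence $O(2^j)$ of them are counted, and summing over $j\le j_0$ proves \eqref{eq:pairs}.

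We now proceed greedily. As long as some $(x,t)$ belongs to $\Gamma_\lambda^{\alpha,+}$ for more than $\sqrt{sq}$ of the remaining $\lambda\in S$, remove all those indices and set $\vs_\alpha(\lambda)=-$ for them. This stops after at most $\sqrt{s/q}$ steps. Set $\vs_\alpha(\lambda)=+$ for the indices that remain.

By construction, each $(x,t)$ lies in $\Gamma_\lambda^{\alpha,+}$ for at most $\sqrt{sq}$ remaining indices. By \eqref{eq:pairs}, each $(x',t')$ lies in $\Gamma_\lambda^{\alpha,-}$ for $O(q)$ of the indices removed in any one step, hence for $O(\sqrt{sq})$ removed indices in total. Doing this for each $\alpha$ and adding the bounds completes the proof.
\end{proof}

\subsection{Back-projection from one side}
We next show that each of the eight choices of $\vs$ suffices to invert $U$ approximately.

\begin{lemma}\label{lem:bp}
For each $\vs$ there is a bounded operator $B_\vs\colon Y\to L^2(K)$, independent of $j_0$, with $\|B_\vs U-I\|_{L^2(K)\to L^2(K)}\le10^{-3}$. The functions $g_{\lambda,\vs}=B_\vs^*\phi_\lambda$ satisfy
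\begin{equation}\label{eq:local}
|\ip{z}{g_{\lambda,\vs}(x,\cdot)}|^2\lesssim\int z(t)^2\one_{\Gamma_{\lambda,\vs}}(x,t)\diff t+\zeta_\lambda\|z\|^2
\end{equation}
for all $x\in\Sigma$ and $z\in L^2(\bR)$, where $\zeta_\lambda\ge0$ and $\sum_\lambda\zeta_\lambda\lesssim1$.
\end{lemma}
\begin{proof}
Every unit vector has a coordinate of modulus greater than $1/2$. So there are $\chi_\alpha\in C^\infty(S^2)$, supported in $\{\theta_\alpha\ge1/2\}$, with $\sum_\alpha(\chi_\alpha(\theta)+\chi_\alpha(-\theta))=1$. The function $\chi(\theta)=\sum_\alpha\chi_\alpha(\vs_\alpha\theta)$ then satisfies $\chi(\theta)+\chi(-\theta)=1$. With $\theta=(x-y)/|x-y|$, put
\[
a(x,y)=4|\Sigma|\,(\nu(x)\cdot\theta)\,\chi(\theta),\qquad U^ah(x,\cdot)=U_x\big(a(x,\cdot)h\big).
\]
By \eqref{eq:dual} and Plancherel's theorem in $t$, the operator $(U^a)^*U$ has the oscillatory kernel
\[
\frac1{32\pi^3}\int_\bR\int_\Sigma e^{i\omega(|x-y'|-|x-y|)}\frac{\omega^2a(x,y)}{|x-y||x-y'|}\diff\sigma(x)\diff\omega,\qquad y,y'\in\Omega .
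\]
The phase equals $(y-y')\cdot\xi$, where
\[
\xi=\omega\,\frac{2x-y-y'}{|x-y|+|x-y'|}.
\]
Since $\Omega$ is convex and contains $(y+y')/2$, the map $(\omega,x)\mapsto\xi$ is a diffeomorphism onto $\bR^3\setminus\{0\}$ on each of the sets $\{\omega>0\}$ and $\{\omega<0\}$. The kernel therefore equals $(2\pi)^{-3}\int e^{i(y-y')\cdot\xi}p(y,y',\xi)\diff\xi$, where $p$ is smooth for $\xi\ne0$ and homogeneous of degree $0$ in $\xi$. For $y=y'$ we have $\xi=\omega\theta$ and $\mathrm d\xi=\omega^2|\Sigma|(\nu\cdot\theta)|x-y|^{-2}\diff\sigma\diff\omega$. Thus
\[
p(y,y,\xi)=\chi(\xi/|\xi|)+\chi(-\xi/|\xi|)=1 .
\]
So $(U^a)^*U$ is a pseudodifferential operator of order $0$ with principal symbol $1$, and $I-(U^a)^*U$ is compact on $L^2(K)$. The same change of variables, applied to $(U^a)^*U^a$, shows that $U^a\colon L^2(K)\to Y$ is bounded.

By Proposition~\ref{prop:known}, $U$ has a bounded left inverse $U^\dagger\colon Y\to L^2(K)$. Approximate the compact operator $(I-(U^a)^*U)U^\dagger$, within $10^{-3}/\|U\|$ in norm, by a finite sum $Z=\sum_i\ip{\cdot}{G_i}f_i$ with $G_i\in C_c(\Sigma\times\bR)$ and $f_i\in L^2(K)$. Then $B_\vs=(U^a)^*+Z$ satisfies the first assertion, and
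\[
g_{\lambda,\vs}=U^a\phi_\lambda+\sum_i\ip{f_i}{\phi_\lambda}G_i .
\]
The first term is supported in $\Gamma_{\lambda,\vs}$, and its traces have norm $\lesssim1$ by Lemma~\ref{lem:trace}. This gives \eqref{eq:local} with $\zeta_\lambda=\sum_{\vs,i}\ip{f_i}{\phi_\lambda}^2$, which is summable by Bessel's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:decoder}
By Proposition~\ref{prop:known}, we can choose $\mu$ so that
\begin{equation}\label{eq:bias}
\|B_\vs PUh-h\|\le2\cdot10^{-3}\|h\|,\qquad h\in\cM,\quad \vs\in\{+,-\}^3 .
\end{equation}
Let $\mathcal P$ be the set of arrays $\pi_{\lambda,\vs}\ge0$ such that
\[
\pi_\lambda\coloneqq\sum_\vs\pi_{\lambda,\vs}\le1\quad\text{for all }\lambda,\qquad
\sum_{\lambda,\vs}\pi_{\lambda,\vs}\one_{\Gamma_{\lambda,\vs}}(x,t)\le2C_0m_*\quad\text{for all }(x,t).
\]
Only finitely many of these constraints are distinct, so $\mathcal P$ is a polytope.

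\emph{The method.} Let $J$ be the least odd integer with $8nRe^{-J/8}\le\gamma$. Let $m_0=\lceil C_1m_*\rceil$, with $C_1$ a large constant. We use $RJm_0\le m$ measurements, divided into $R$ rounds, each made of $J$ batches $I_1,\dots,I_J$ of size $m_0$. Starting from $v=0$, each round updates an $s$-sparse $v\in\cM$ as follows.
\begin{enumerate}
\item Form the residuals $z_k=y_k-A_{x_k}v$. Let $X_{\lambda,\vs}$ be the median of
\[
X^l_{\lambda,\vs}=\frac1{m_0}\sum_{k\in I_l}\ip{z_k}{g_{\lambda,\vs}(x_k,\cdot)},\qquad l=1,\dots,J .
\]
\item Find $\pi\in\mathcal P$ that maximizes $\sum_{\lambda,\vs}\pi_{\lambda,\vs}X_{\lambda,\vs}^2$. Put $\widehat h=\sum_{\lambda,\vs}\pi_{\lambda,\vs}X_{\lambda,\vs}\phi_\lambda$.
\item Replace $v$ by a best $s$-sparse approximation $v^+$ of $v+\widehat h$.
\end{enumerate}
The output $\widehat u$ is the last iterate.

Let $u_*$ be a best $s$-sparse approximation of $u_0$ in $L^2$, and put $\beta'=\beta+\sigma_s(u_0)_2$. We analyse one round, conditionally on the previous ones. Then $h=u_*-v$ is fixed and has at most $2s$ nonzero coefficients. Moreover,
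\[
z_k=A_{x_k}h+e_k,\qquad e_k=\varepsilon_k+A_{x_k}(u_0-u_*),\qquad\bE\|e_k\|^2\lesssim\beta'^2 ,
\]
and the pairs $(x_k,z_k)$ are independent.

\emph{Step 1: every assignment in $\mathcal P$ has small error.} We have
\[
\bE X^l_{\lambda,\vs}=\ip{B_\vs(PUh+\bar e_l)}{\phi_\lambda},\qquad
\bar e_l(x,\cdot)=\frac1{m_0}\sum_{k\in I_l}\bE[e_k\mid x_k=x],
\]
and $\|\bar e_l\|_Y\lesssim\beta'$. By \eqref{eq:bias},
\[
\sum_{\lambda,\vs}|\bE X^l_{\lambda,\vs}-h_\lambda|^2\le8\big(2\cdot10^{-3}\|h\|+C\beta'\big)^2 .
\]
For each fixed $\pi\in\mathcal P$, independence and \eqref{eq:local} give
\[
\sum_{\lambda,\vs}\pi_{\lambda,\vs}\operatorname{Var}X^l_{\lambda,\vs}\lesssim\frac{m_*}{m_0^2}\sum_{k\in I_l}\bE\|z_k\|^2\lesssim\frac{\|h\|^2+\beta'^2}{C_1}.
\]
Put $w_{\lambda,\vs}=J^{-1}\sum_l\bE|X^l_{\lambda,\vs}-h_\lambda|^2$. For $C_1$ large, the last two estimates yield
\[
4\sum_{\lambda,\vs}\pi_{\lambda,\vs}w_{\lambda,\vs}\le\Delta^2\quad\text{for all }\pi\in\mathcal P,\qquad\text{where }\Delta\coloneqq\tfrac1{72}\|h\|+C\beta' .
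\]
The events $|X^l_{\lambda,\vs}-h_\lambda|^2>4w_{\lambda,\vs}$, $l=1,\dots,J$, are independent. Their average probability is at most $1/4$ by Markov's inequality. By Hoeffding's inequality, fewer than half of them occur, except with probability $e^{-J/8}$. Thus, with probability at least $1-8ne^{-J/8}$, we have $|X_{\lambda,\vs}-h_\lambda|^2\le4w_{\lambda,\vs}$ for all $\lambda$ and $\vs$. On this event,
\begin{equation}\label{eq:allpi}
\sum_{\lambda,\vs}\pi_{\lambda,\vs}|X_{\lambda,\vs}-h_\lambda|^2\le\Delta^2\qquad\text{simultaneously for all }\pi\in\mathcal P .
\end{equation}

\emph{Step 2: the maximizer captures most of $h$.} Since $m_*(2s)\le2m_*(s)$, Proposition~\ref{prop:split} gives $\pi^*\in\mathcal P$ with $\pi^*_\lambda=1$ whenever $h_\lambda\ne0$. Let $\pi$ be the maximizer. Using \eqref{eq:allpi} for both $\pi$ and $\pi^*$, we get
\[
\Big(\sum_\lambda\pi_\lambda h_\lambda^2\Big)^{1/2}\ge\Big(\sum_{\lambda,\vs}\pi_{\lambda,\vs}X_{\lambda,\vs}^2\Big)^{1/2}-\Delta
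\ge\Big(\sum_{\lambda,\vs}\pi^*_{\lambda,\vs}X_{\lambda,\vs}^2\Big)^{1/2}-\Delta\ge\|h\|-2\Delta .
\]
Hence $\sum_\lambda(1-\pi_\lambda)h_\lambda^2\le4\Delta\|h\|$, which is also true if $\|h\|<2\Delta$. Now
\[
\widehat h_\lambda-h_\lambda=\sum_\vs\pi_{\lambda,\vs}(X_{\lambda,\vs}-h_\lambda)-(1-\pi_\lambda)h_\lambda .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:allpi},
\[
\|\widehat h-h\|\le\Delta+2\sqrt{\Delta\|h\|}\le9\Delta+\tfrac18\|h\|\le\tfrac14\|h\|+C\beta' .
\]

\emph{Step 3: iteration.} Since $u_*$ is $s$-sparse,
\[
\|v^+-u_*\|\le2\|v+\widehat h-u_*\|\le\tfrac12\|v-u_*\|+C\beta' .
\]
With probability at least $1-\gamma$ this holds in all $R$ rounds. Then $\|\widehat u-u_*\|\le2^{-R}\|u_*\|+C\beta'$. As $\|u_*\|\le\|u_0\|$ and $\|u_*-u_0\|\le\beta'$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:l1}}
A dual certificate has to control all coefficients at once, so we can no longer choose a side for each of them. Instead, we express a measurement at one detector through measurements on the opposite side. Fix a point $y_\lambda\in\supp\phi_\lambda$ for each $\lambda$, and put
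\[
\tau(x,x',y)=|x-x'|-|x'-y|.
\]
For $F\ge1$, let $\mathcal W_F$ be the space of $g\in L^2(\bR)$ whose spectrum lies in $\{|\omega|\le Fq\}$.

\begin{lemma}\label{lem:transfer}
For $x\in\Sigma$, $y\in K$ and every interval $I$,
\begin{equation}\label{eq:equi}
\sigma\{x':\tau(x,x',y)\in I\}\lesssim|I| .
\end{equation}
Moreover, let $F\ge1$, and let $\mu$ be small enough in terms of $F$. There are linear operators $T_{x',x}$ on $\mathcal W_F$, measurable in $(x',x)$, such that for $g\in\mathcal W_F$, $h\in\cM$ and $\phi_\lambda$ of level $j$,
\begin{gather}
\Big|\ip g{A_xh}-\int_\Sigma\ip{T_{x',x}g}{A_{x'}h}\diff\sigma(x')\Big|\lesssim\|g\|\|h\|,\qquad\|T_{x',x}g\|\lesssim q\|g\|,\label{eq:transfer}\\
|\ip{T_{x',x}g}{A_{x'}\phi_\lambda}|^2\lesssim2^{2j}\int\frac{g(t)^2}{(1+2^j|t-\tau(x,x',y_\lambda)|)^2}\diff t .\label{eq:interaction}
\end{gather}
The constants may depend on $F$.
\end{lemma}

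The proof is given in Appendix~\ref{app}. The next result is the two-stage construction.

\begin{proposition}\label{prop:step}
There are $\mu,C_2>0$ such that the following holds. Let $s\ge q$, $m_0\ge C_2j_0\sqrt{sq}$ and $r\in\cM$. Let $x_1,\dots,x_{m_0},x'_1,\dots,x'_{m_0}$ be independent with law $\sigma$. With probability at least $1/2$, there are $a,b\in\cM$ with
\[
\|a\|\le\frac{\|r\|}4,\qquad\|\Phi b\|_\infty\le\frac{\|r\|}{4\sqrt s},
\]
such that, for all $h\in\cM$,
\[
|\ip{r-a-b}h|\lesssim\|r\|\Big(1+\frac q{\sqrt{m_0}}\Big)\Big(\frac1{m_0}\sum_{k=1}^{m_0}\big(\|A_{x_k}h\|^2+\|A_{x'_k}h\|^2\big)\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Assume that $\|r\|=1$. By Proposition~\ref{prop:known}, $PU$ is bounded below on $\cM$, uniformly for small $\mu$. So there is $g\in Y$ with $\|g\|_Y\lesssim1$ and $\ip rh=\ip g{PUh}$ for all $h\in\cM$. Let $w$ be obtained from $g$ by removing the time frequencies $|\omega|>Fq$, and write $w_x=w(x,\cdot)$. Since $\partial_t^2Uh=U\Delta h$, estimate \eqref{eq:bernstein} gives $|\ip{g-w}{PUh}|\lesssim F^{-2}\|h\|$. We fix $F$ so that
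\[
\ip rh=\int\ip{w_x}{A_xh}\diff\sigma(x)+\ip{a_1}h,\qquad a_1\in\cM,\quad\|a_1\|\le\tfrac18 .
\]
We then fix $\mu$ according to Lemma~\ref{lem:transfer}. By \eqref{eq:transfer}, there are $e_x\in\cM$ with $\|e_x\|\lesssim\|w_x\|$ and
\begin{equation}\label{eq:ex}
\ip{w_x}{A_xh}=\int\ip{T_{x',x}w_x}{A_{x'}h}\diff\sigma(x')+\ip{e_x}h .
\end{equation}

Consider the signed measures $\varrho=\sigma-m_0^{-1}\sum_k\delta_{x_k}$ and $\varrho'=\sigma-m_0^{-1}\sum_l\delta_{x'_l}$. Split the integral in $x$ into its sample mean and an integral against $\varrho$. Apply \eqref{eq:ex} to the latter, and split the integral in $x'$ in the same way. This gives
\begin{equation}\label{eq:twostage}
\ip{r-a_1-a_2-b}h=\frac1{m_0}\sum_k\ip{w_{x_k}}{A_{x_k}h}+\frac1{m_0}\sum_l\ip{w'_l}{A_{x'_l}h},
\end{equation}
where
\begin{gather*}
a_2=\int e_x\diff\varrho(x),\qquad w'_l=\int T_{x'_l,x}w_x\diff\varrho(x),\\
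b_\lambda=\iint H_\lambda(x,x')\diff\varrho(x)\diff\varrho'(x'),\qquad H_\lambda(x,x')=\ip{T_{x',x}w_x}{A_{x'}\phi_\lambda}.
\end{gather*}
Given the second batch, $a_2$ and $w'_l$ are averages of $m_0$ independent centred vectors. Hence
\begin{equation}\label{eq:moments}
\bE\|a_2\|^2\lesssim1/m_0,\qquad\bE\|w'_l\|^2\lesssim q^2/m_0,\qquad\bE\|w_{x_k}\|^2\lesssim1 .
\end{equation}

To bound $b$, we symmetrize in each batch, using independent random signs $\epsilon_k,\epsilon'_l$. By Khintchine's inequality, applied twice, the $L^p$ norm of $\sum_{k,l}\epsilon_k\epsilon'_lc_{kl}$ is at most $p(\sum_{k,l} c_{kl}^2)^{1/2}$ for $p\ge2$. Taking $p\asymp\log n\asymp j_0$, we obtain
\begin{equation}\label{eq:chaos}
\begin{split}
\bE\|\Phi b\|_\infty&\le\frac4{m_0^2}\,\bE\max_\lambda\Big|\sum_{k,l}\epsilon_k\epsilon'_lH_\lambda(x_k,x'_l)\Big|\\
&\lesssim\frac{j_0}{m_0^2}\Big(\bE\max_\lambda\sum_{k,l}H_\lambda(x_k,x'_l)^2\Big)^{1/2}.
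\end{split}
\end{equation}
Cover the range of $\tau$ by $O(q)$ consecutive intervals $I$ of length $1/q$, and put
\[
Z=\max_{k,\lambda,I}\#\{l:\tau(x_k,x'_l,y_\lambda)\in I\}.
\]
Given the first batch, this is a maximum of $O(m_0q^4)$ binomial variables, each of mean $O(m_0/q)$ by \eqref{eq:equi}. Since $m_0\ge qj_0$, Chernoff's bound gives
\[
\bE[Z\mid x_1,\dots,x_{m_0}]\lesssim m_0/q+\log(m_0q^4)\lesssim m_0/q .
\]
For $\phi_\lambda$ of level $j$ and all $k,t$, we have $\sum_l(1+2^j|t-\tau(x_k,x'_l,y_\lambda)|)^{-2}\lesssim Zq2^{-j}$. Thus \eqref{eq:interaction} yields
\[
\max_\lambda\sum_{k,l}H_\lambda(x_k,x'_l)^2\lesssim q^2Z\sum_k\|w_{x_k}\|^2 .
\]
The right side has expectation $\lesssim qm_0^2$. By \eqref{eq:chaos},
\[
\bE\|\Phi b\|_\infty\lesssim\frac{j_0\sqrt q}{m_0}\le\frac1{C_2\sqrt s}.
\]
Take $C_2$ large, and apply Markov's inequality to this bound and to \eqref{eq:moments}. With probability at least $1/2$ we have $\|a_2\|\le1/8$, $\|\Phi b\|_\infty\le1/(4\sqrt s)$ and
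\[
\frac1{m_0}\sum_k\big(\|w_{x_k}\|^2+\|w'_k\|^2\big)\lesssim1+\frac{q^2}{m_0}.
\]
We conclude by setting $a=a_1+a_2$ and applying the Cauchy--Schwarz inequality in \eqref{eq:twostage}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Let $S$ index $s$ largest coefficients of $u_0$ in modulus. For $h\in\cM$, let $h_S$ be its orthogonal projection on the wavelets indexed by $S$, and put
\[
|h|_m^2=\frac1m\sum_{k=1}^m\|A_{x_k}h\|^2,\qquad|h|_{S^c}=\sum_{\lambda\notin S}|h_\lambda| .
\]
Choose an integer $J\asymp j_0+\log(1/\gamma)$ with $(s+1)e^{-J/8}\le\gamma$ and $2^{-J/4}\sqrt s\le1/8$. Form $J$ disjoint pairs of batches of size $m_0=\lfloor m/(2J)\rfloor$. By the hypothesis on $m$, Proposition~\ref{prop:step} applies.

Fix $r\in\cM$, and take it as the initial residual. Apply Proposition~\ref{prop:step} to the current residual, using each pair of batches in turn. When it succeeds, replace the residual by $a+b_S$ and set aside $b-b_S$. Otherwise, do nothing. Each success at least halves the norm of the residual. The terms set aside therefore add up to an element whose coefficients vanish on $S$ and are bounded by $\|r\|/(2\sqrt s)$.

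Each attempt succeeds with conditional probability at least $1/2$. So there are at least $J/4$ successes, except with probability $e^{-J/8}$. In that case, summing the estimates and using $m/m_0\le4J$, we get for all $h\in\cM$
\[
|\ip rh|\le\|r\|\Big(C\sqrt J\Big(1+\frac q{\sqrt{m_0}}\Big)|h|_m+\frac{|h|_{S^c}}{2\sqrt s}+2^{-J/4}\|h\|\Big).
\]
Since $s\lesssim q^3$ and $m_0\ge\sqrt{sq}$, we have $\sqrt s(1+q/\sqrt{m_0})\lesssim q^{3/2}$. Therefore
\begin{equation}\label{eq:cert}
|\ip rh|\le\frac{\|r\|}{\sqrt s}\Big(\Theta+\frac12|h|_{S^c}\Big),\qquad\Theta\coloneqq C\sqrt J\,q^{3/2}|h|_m+\frac18\|h\| .
\end{equation}
With probability at least $1-\gamma$, this holds for $r_0=\sum_{\lambda\in S}\operatorname{sgn}\ip{u_0}{\phi_\lambda}\,\phi_\lambda$ and for each $r=\phi_\lambda$ with $\lambda\in S$.

Now take $h=\widehat u-u_0$. Both $\widehat u$ and $u_0$ are feasible, so $|h|_m\le2\eta$. Minimality gives $|h|_{S^c}\le|\ip{r_0}h|+2\sigma_s(u_0)_1$. By \eqref{eq:cert} for $r_0$, it follows that $|h|_{S^c}\le2\Theta+4\sigma_s(u_0)_1$. By \eqref{eq:cert} for the $\phi_\lambda$, we have $\|h_S\|\le\Theta+\frac12|h|_{S^c}$. Hence
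\[
\|h\|\le\|h_S\|+|h|_{S^c}\le4\Theta+6\sigma_s(u_0)_1 .
\]
Absorbing the term $\frac12\|h\|$ contained in $4\Theta$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\emph{Step 1: a space of sparse sources.} Let $\delta=1/q$, and let $c_1$ be a small constant. Put $D=\max\{1,\lfloor\sqrt{c_1s/q}\rfloor\}$. Choose $\theta$, a power of $2$, so that $c_1s/4<D^3\theta^{-2}\le c_1s$, and put $w=\delta/\theta$. Since $c_1s/(4q)\le D^2\le\max\{1,s/q\}$, we have
\begin{equation}\label{eq:param}
D\delta\le4\theta^2,\qquad Dw\le4\theta,\qquad D^2\theta^{-2}\gtrsim m_* .
\end{equation}
If $D>1$, then $\theta^2\lesssim\sqrt{c_1}$, because $s\lesssim q^3$. If $D=1$, then $\theta^2\le4/(c_1s)\le4c/c_1$, because $1\le m\le cs$. So $\theta$ is as small as we wish if we choose first $c_1$ and then $c$ small.

For $z\in w\bZ^2\cap[-\frac14,\frac14]^2$, let $V_z$ be the span of the $D^3$ orthonormal \emph{plates}
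\[
p(y)=\frac1{w\sqrt\delta}\,\psi\Big(\frac{y_1-z_1}w-n_1\Big)\psi\Big(\frac{y_2-z_2}w-n_2\Big)\phi\Big(\frac{y_3}\delta-n_3\Big),\qquad1\le n_i\le D .
\]
They are supported in a box centred at $(z,0)$ with sides $O(Dw)$, $O(Dw)$ and $O(D\delta)$. This box lies in $B_1$. By the refinement equation for $\psi$, each plate is a combination of wavelets of level $j_0$ and type $\psi\otimes\psi\otimes\phi$ that meet the box. There are $O(D^3\theta^{-2})$ such wavelets. Thus all elements of $V_z$ are $s$-sparse if $c_1$ is small.

\emph{Step 2: the traces of a plate.} For $x\in\Sigma$, put $\ell=1+|(x_1,x_2)-z|/\theta$. We claim that
\begin{gather}
\supp U_xp\subset\{t:\ |t-|x-(z,0)||\le C\ell D\delta\},\label{eq:window}\\
\|\partial_t^\kappa U_xp\|\lesssim\theta^{-1}\delta^{-\kappa},\qquad\|U_xp\|\lesssim\theta^{-1}\ell^{-\kappa-1/2}.\label{eq:plate}
\end{gather}
For $y$ in the box, \eqref{eq:param} gives
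\[
\big||x-y|^2-|x-(z,0)|^2\big|\lesssim\ell\theta Dw+(Dw)^2+D\delta\lesssim\ell D\delta ,
\]
which proves \eqref{eq:window}. Lemma~\ref{lem:trace}, with area $O(w^2)$, gives the first bound in \eqref{eq:plate}, and also the second when $\ell\lesssim1$.

If $\ell$ is large, we may assume by symmetry that $|y_1-x_1|\gtrsim\ell\theta$ on the box. The vector field $(y_1-x_1)\partial_3-(y_3-x_3)\partial_1$ generates rotations about $x$, so $U_x$ vanishes on its range. Consequently, if $f_3$ has mean zero, then
\[
U_x(f_1\otimes f_2\otimes f_3)=U_x(\tilde f_1\otimes f_2\otimes\tilde f_3),
\]
where
\[
\tilde f_1=\Big(\frac{f_1}{y_1-x_1}\Big)',\qquad\tilde f_3=(y_3-x_3)\int_{-\infty}^{y_3}f_3 .
\]
This operation uses one derivative of $f_1$ and at most two vanishing moments of $f_3$. A compactly supported orthonormal wavelet of class $C^{2\kappa}$ has vanishing moments up to order $2\kappa$ \cite[Sec.~5.5]{daubechies}. We can therefore apply the operation $\kappa$ times to $p$.

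Since $w\lesssim\ell\theta$, each application gains the factor $\delta/(\ell\theta w)=1/\ell$. The resulting function has $H^1$ norm $\lesssim\ell^{-\kappa}\delta^{-1}$ and is supported in the convex hull of $\supp p$. On this set, a sphere centred at $x$ is a graph over the $(y_2,y_3)$ plane with area element $\lesssim1/(\ell\theta)$. Its area there is $\lesssim w\delta/(\ell\theta)=w^2/\ell$. Lemma~\ref{lem:trace} now completes the proof of \eqref{eq:plate}.

Let $\ell_i$ be the value of $\ell$ at a fixed point of $E_i$. Since $\diam E_i\le\delta$, the bounds \eqref{eq:window} and \eqref{eq:plate} also hold for $A_ip$, with this point and $\ell_i$.

\emph{Step 3: the data have nearly low rank.} Let $L\ge1$. If $\ell_i>L$, put $Q_i=0$. Otherwise, divide the part of the window \eqref{eq:window} that lies in $(0,T)$ into $O(L^3D)$ intervals of length at most $\delta/L^2$. Let $Q_i$ be the orthogonal projection on the piecewise polynomials of degree less than $\kappa$ on these intervals. By \eqref{eq:plate} and the Poincar\'e inequality,
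\begin{gather*}
\operatorname{rank}Q_i\lesssim L^3D\,\one_{\ell_i\le L},\\
\max_p\|(I-Q_i)A_ip\|^2\lesssim\theta^{-2}\big(L^{-4\kappa}\one_{\ell_i\le L}+\ell_i^{-2\kappa-1}\one_{\ell_i>L}\big).
\end{gather*}
Choose $z$ uniformly in its grid, independently of the design. Since $w\lesssim\theta$, we have $\bP(\ell_i\le t)\lesssim t^2\theta^2$ for all $i$ and all $t\ge1$. Summing over dyadic values of $t$, we find
\begin{equation}\label{eq:avg}
\begin{gathered}
\bE\operatorname{rank}Q_i\lesssim L^5\theta^2D,\\
\bE\max_p\|(I-Q_i)A_ip\|^2\lesssim L^{2-4\kappa}+L^{1-2\kappa}\lesssim L^{-\kappa}.
\end{gathered}
\end{equation}
Take $L^5=c_2m_*/m$ with $c_2$ small. Then $L\ge1$ if $c\le c_2$. By \eqref{eq:param} and Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:rank}
\sum_{k=1}^m\operatorname{rank}Q_{i_k}\le D^3/2 .
\end{equation}

\emph{Step 4: conclusion.} Let $u_0=D^{-3/2}\sum_p\xi_p\,p$, where the $\xi_p$ are independent standard Gaussian variables. Put $e_i=-(I-Q_i)A_iu_0$, so that $y_k=Q_{i_k}A_{i_k}u_0$.

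Condition on $z$ and on a design satisfying \eqref{eq:rank}. The data depend only on the projection of $u_0$ on a subspace of $V_z$ of dimension at most $D^3/2$. The orthogonal component is independent of the data. It is a Gaussian vector of dimension at least $D^3/2$, with variance $D^{-3}$ in each coordinate. Such a vector lies in any given ball of radius $c$ with probability at most $1/10$, if $c$ is small. Overall, $\bP(\|\widehat u-u_0\|\ge c)\ge4/5$.

It follows that, for a set of pairs $(z,u_0)$ of probability at least $3/5$, the conditional probability that $\|\widehat u-u_0\|\ge c$ is at least $1/2$. By \eqref{eq:avg}, Markov's inequality and the Gaussian tail bound, each of the conditions
\begin{equation}\label{eq:select}
\frac1m\sum_k\bE\big[\|e_{i_k}\|^2\bigm|z,u_0\big]\le CL^{-\kappa},\qquad\|u_0\|\le C,\qquad\max_p|\xi_p|\le C\sqrt{j_0}
\end{equation}
fails with probability at most $1/10$. Hence some pair $(z,u_0)$ has all four properties. Fixing it proves the theorem.\qed

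\subsection{Proof of Corollary~\ref{cor:bv}}\label{sec:bv}
Let $u_0\in\mathcal B$. Its coefficients of level $j$ are $O(2^{-3j/2})$. For $j\ge1$, each wavelet of level $j$ is a partial derivative of a function bounded by $C2^{j/2}$, and these functions have supports of bounded overlap. So the coefficients of level $j$ have $\ell^1$ norm $\lesssim2^{j/2}$, and therefore squared $\ell^2$ norm $\lesssim2^{-j}$. For $s=q^2$, this gives
\[
\sigma_s(u_0)_2\le s^{-1/2}\|\Phi u_0\|_1+d(u_0,\cM)\lesssim q^{-1/2},\qquad m_*=q^{3/2}.
\]
Part (1) follows from Theorem~\ref{thm:main} with $R=j_0$, $\gamma=1/m$, and $q^{3/2}$ comparable to a small multiple of $m/\log^2m$.

For part (2), apply Theorem~\ref{thm:lower} with $\kappa=1$, $s=q^2$, and $q^{3/2}$ comparable to a large multiple of $m$. We choose this multiple, depending on $H$, so that the noise level satisfies $H\beta\le c/2$. Since $D^3w^2\delta\asymp s\delta^3=1/q$, the source constructed above has a support of volume $O(1/q)$. By the last condition in \eqref{eq:select},
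\[
\|u_0\|_\infty+q^{-1}\|\nabla u_0\|_\infty\lesssim\sqrt{j_0q}.
\]
Thus $tu_0\in\mathcal B$ for some $t\asymp(j_0q)^{-1/2}$, which does not depend on the decoder. If $\mathcal D$ is the given decoder, we apply the construction to $y\mapsto t^{-1}\mathcal D(ty)$. For the source $tu_0$ and the errors $te_i$, the decoder $\mathcal D$ then has error at least $ct$ with probability at least $1/2$. Hence $\epsilon\ge ct/2\ge c_Hm^{-1/3}(\log m)^{-1/2}$.\qed

\begin{thebibliography}{99}

\bibitem{campodonico} G.~S. Alberti, P.~Campodonico and M.~Santacesaria. Compressed sensing photoacoustic tomography reduces to compressed sensing for undersampled Fourier measurements. \emph{SIAM J. Imaging Sci.}, 14:1039--1077, 2021.

\bibitem{split1} G.~S. Alberti, A.~Felisi, M.~Santacesaria and S.~I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.

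\bibitem{split2} G.~S. Alberti, A.~Felisi, M.~Santacesaria and S.~I. Trapasso. Compressed sensing for inverse problems II: applications to deconvolution, source recovery, and MRI. arXiv:2501.01929.

\bibitem{arridge} S.~Arridge, P.~Beard, M.~Betcke, B.~Cox, N.~Huynh, F.~Lucka, O.~Ogunlade and E.~Zhang. Accelerated high-resolution photoacoustic tomography via compressed sensing. \emph{Phys. Med. Biol.}, 61:8908, 2016.

\bibitem{beylkin} G.~Beylkin. The inversion problem and applications of the generalized Radon transform. \emph{Comm. Pure Appl. Math.}, 37:579--599, 1984.

\bibitem{bigot} J.~Bigot, C.~Boyer and P.~Weiss. An analysis of block sampling strategies in compressed sensing. arXiv:1305.4446.

\bibitem{boyer} C.~Boyer, J.~Bigot and P.~Weiss. Compressed sensing with structured sparsity and structured acquisition. arXiv:1505.01619.

\bibitem{candesplan} E.~J. Cand\`es and Y.~Plan. A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57:7235--7254, 2011.

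\bibitem{charikar} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312:3--15, 2004.

\bibitem{cordoba} A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99:1--22, 1977.

\bibitem{daubechies} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{feichtinger} H.~G. Feichtinger and K.~Gr\"ochenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. \emph{SIAM J. Math. Anal.}, 23:244--261, 1992.

\bibitem{felisi} A.~Felisi. Recovery guarantees for compressed sensing photoacoustic tomography. arXiv:2502.08846.

\bibitem{gilbert} A.~C. Gilbert, Y.~Li, E.~Porat and M.~J. Strauss. Approximate sparse recovery: optimizing time and measurements. \emph{SIAM J. Comput.}, 41:436--453, 2012.

\bibitem{gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57:1548--1566, 2011.

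\bibitem{haltmeier} M.~Haltmeier, T.~Berer, S.~Moon and P.~Burgholzer. Compressed sensing and sparsity in photoacoustic tomography. \emph{J. Opt.}, 18, 2016.

\bibitem{haltmeiernguyen} M.~Haltmeier and L.~V. Nguyen. Analysis of iterative methods in photoacoustic tomography with variable sound speed. \emph{SIAM J. Imaging Sci.}, 10:751--781, 2017.

\bibitem{kuchment} P.~Kuchment and L.~Kunyansky. Mathematics of thermoacoustic tomography. \emph{European J. Appl. Math.}, 19:191--224, 2008.

\bibitem{mathison} C.~Mathison. Sampling in thermoacoustic tomography. arXiv:1912.04362.

\bibitem{pan} X.~Pan, Y.~Zou and M.~A. Anastasio. Data redundancy and reduced-scan reconstruction in reflectivity tomography. \emph{IEEE Trans. Image Process.}, 12:784--795, 2003.

\bibitem{provost} J.~Provost and F.~Lesage. The application of compressed sensing for photo-acoustic tomography. \emph{IEEE Trans. Med. Imaging}, 28:585--594, 2009.

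\bibitem{sandbichler} M.~Sandbichler, F.~Krahmer, T.~Berer, P.~Burgholzer and M.~Haltmeier. A novel compressed sensing scheme for photoacoustic tomography. \emph{SIAM J. Appl. Math.}, 75:2475--2494, 2015.

\bibitem{stefanov} P.~Stefanov and G.~Uhlmann. Thermoacoustic tomography with variable sound speed. \emph{Inverse Problems}, 25:075011, 2009.

\bibitem{xuwang} M.~Xu and L.~V. Wang. Universal back-projection algorithm for photoacoustic computed tomography. \emph{Phys. Rev. E}, 71:016706, 2005.

\end{thebibliography}

\appendix

\section{Transfer to the opposite side}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\emph{Step 1: the delay function.} Fix $x\in\Sigma$ and $y\in K$, put $r=|x-y|$, and regard $\tau$ as a function of $x'\in\Sigma\setminus\{x\}$. At a critical point, the unit vectors $(x'-x)/|x'-x|$ and $(x'-y)/|x'-y|$ have the same tangential part. By convexity both have a nonnegative normal part, so they equal the same vector $e$. The only critical point is therefore the second intersection $x^*$ of $\Sigma$ with the line through $x$ and $y$. There $\tau$ attains its maximum $r$.

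The gradient of $\tau$ in $\bR^3$ vanishes at $x^*$. So its Hessian on $\Sigma$ is the restriction to the tangent plane of the quadratic form
\[
\Big(\frac1{|x^*-x|}-\frac1{|x^*-y|}\Big)(I-e\otimes e).
\]
This restriction is negative definite, and the square root of its determinant is
\[
\mathfrak d=\frac{r\,(\nu(x^*)\cdot e)}{|x^*-x|\,|x^*-y|}\asymp1 .
\]

Let $f$ be a smooth function on $\Sigma$ that vanishes near $x$. Then the image of $f\diff\sigma$ under $\tau$ has a density $\rho$ that is supported in $[-r,r]$, is smooth on $(-\infty,r]$, and satisfies
\begin{equation}\label{eq:jump}
\rho(r)=\frac{2\pi f(x^*)}{|\Sigma|\,\mathfrak d}.
\end{equation}
Away from $x^*$, smoothness holds because $\tau$ is a submersion. Near $x^*$, use Morse coordinates $v\in\bR^2$, in which $\tau=r-|v|^2/2$. The density is then the angular integral of a smooth function over the circle $|v|^2=2(r-\tau)$. Such an integral is a smooth function of $|v|^2$, and its value at $v=0$ is \eqref{eq:jump}. By compactness, the bounds on $\rho$ and its derivatives are uniform in $(x,y)$ whenever $f$ depends smoothly on $(x,y)$ and vanishes within a fixed distance of $x$.

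This proves \eqref{eq:equi} outside any fixed neighbourhood of $x$. Near $x$, use geodesic polar coordinates centred at $x$. The radial derivative of $|x-x'|$ is close to $1$. That of $|x'-y|$ is at most $1-c$, because $\nu(x')\cdot(x'-y)\ge d_0$. So $\tau$ increases at a rate $\gtrsim1$ along each radius, and \eqref{eq:equi} follows.

\emph{Step 2: point values.} Let $\vartheta$ be a smooth function equal to $0$ on $[0,d_0/2]$ and to $1$ on $[d_0,\infty)$. For $g\in\mathcal W_F$, put
\begin{gather*}
G(x,x')=-\frac{|\Sigma|}{2\pi}\,\frac{\nu(x')\cdot(x'-x)}{|x'-x|^2}\,\vartheta(|x'-x|),\\
W_x(x',t)=G(x,x')\,g'(|x-x'|-t).
\end{gather*}
Let $\rho$ be the density of Step 1 for $f(x')=G(x,x')/|x'-y|$. By \eqref{eq:jump}, $\rho(r)=-1/r$. Using \eqref{eq:dual} and integrating by parts twice, we get
\begin{align*}
\ip{W_x}{Uh}_Y&=\frac1{4\pi}\int h(y)\int_{-\infty}^r\rho\,g''\diff\tau\diff y\\
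&=\frac1{4\pi}\int h(y)\Big(-\frac{g'(r)}r-\rho'(r)g(r)+\int_{-\infty}^r\rho''g\diff\tau\Big)\diff y .
\end{align*}
The first term is $\ip g{U_xh}$, by \eqref{eq:dual}. The other two terms in parentheses are bounded by $C(|g(|x-y|)|+\|g\|)$, which has norm $\lesssim\|g\|$ in $L^2(K)$. Let $W$ be the average of $W_{x_1}$ over the points $x_1$ of the detector containing $x$. We conclude that
\begin{equation}\label{eq:point}
|\ip g{A_xh}-\ip W{Uh}_Y|\lesssim\|g\|\|h\| .
\end{equation}

\emph{Step 3: detectors of finite size.} We must replace $U$ by $PU$ in \eqref{eq:point}. Take a finite smooth partition of unity $(\eta_i)$ subordinate to charts of $\Sigma$, and cutoffs $\tilde\eta_i$ in the same charts with $\tilde\eta_i\eta_i=\eta_i$. Let $\chi\in C_c^\infty(\bR^2)$ be real, even and equal to $1$ on the unit disc. Define
\[
\Pi f=\sum_i\tilde\eta_i\,\Pi_i(\eta_if),
\]
where $\Pi_i$ is the Fourier multiplier with symbol $\chi(\xi/(F_1q))$ in the $i$th chart, and $F_1$ is a large multiple of $F$. We let $\Pi$ act on the space variable of elements of $Y$. Its kernel satisfies
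\begin{equation}\label{eq:kernel}
|\nabla_{x'}\Pi(x',x'')|\lesssim q^3(1+q|x'-x''|)^{-5}.
\end{equation}

Let $f=e^{i\omega|\cdot-y|}/|\cdot-y|$ with $y\in K$ and $|\omega|\le Fq$. By nonstationary phase, the Fourier transform of $\eta_if$ is $O(|\xi|^{-5})$ for $|\xi|\ge F_1q$. Hence $\|(I-\Pi)f\|_\infty\lesssim q^{-3}$. Let $v$ be the part of $Uh$ with time frequencies $|\omega|\le Fq$. By \eqref{eq:dual} and Plancherel's theorem,
\begin{equation}\label{eq:repro}
\|(I-\Pi)v\|_Y\lesssim q^{-3/2}\|h\| .
\end{equation}

Put $Q=(I-P)\Pi$. By \eqref{eq:kernel} and \eqref{eq:det}, the kernels of $Q$ and $Q^*$ are bounded by $C\mu q^2(1+q|x'-x''|)^{-5}$. So, for $\mu$ small,
\[
\sup_{x'}\int|Q^*(x',x'')|\,(1+q|x'-x''|)^2\diff\sigma(x'')\le\tfrac12 .
\]
The weight is submultiplicative. Thus the Neumann series for $\widetilde W=(I-Q^*)^{-1}W$ converges, and
\begin{gather*}
\widetilde W(x',t)=\int W(x'',t)\diff\mathfrak m_{x'}(x''),\\
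\int(1+q|x'-x''|)^2\diff|\mathfrak m_{x'}|(x'')\le2,
\end{gather*}
for suitable signed measures $\mathfrak m_{x'}$. We define $T_{x',x}g=\widetilde W(x',\cdot)$. By the definition of $W$ and the triangle inequality, there is a signed measure $\mathfrak n$ on $\bR$, depending on $x$ and $x'$, such that
\begin{equation}\label{eq:shift}
T_{x',x}g(t)=\int g'(|x-x'|+\ell-t)\diff\mathfrak n(\ell),\qquad\int(1+q|\ell|)^2\diff|\mathfrak n|(\ell)\lesssim1 .
\end{equation}
In particular, $T_{x',x}g\in\mathcal W_F$ and $\|T_{x',x}g\|\lesssim\|g'\|\lesssim q\|g\|$. Since $Pv=(I-Q)v-(I-P)(I-\Pi)v$, estimate \eqref{eq:repro} gives
\[
\ip{\widetilde W}{PUh}_Y=\ip{\widetilde W}{Pv}_Y=\ip Wv_Y+O(\|g\|\|h\|)=\ip W{Uh}_Y+O(\|g\|\|h\|).
\]
Together with \eqref{eq:point}, this proves \eqref{eq:transfer}.

\emph{Step 4: testing against a wavelet.} The trace $A_{x'}\phi_\lambda$ is supported within $C2^{-j}$ of $|x'-y_\lambda|$, and its derivative has norm $\lesssim2^j$ by \eqref{eq:coh}. Insert \eqref{eq:shift}, integrate by parts in $t$, and apply the Cauchy--Schwarz inequality. With $\tau=\tau(x,x',y_\lambda)$, this gives
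\[
|\ip{T_{x',x}g}{A_{x'}\phi_\lambda}|^2\lesssim2^{2j}\int g(t)^2\;|\mathfrak n|\big\{\ell:|t-\tau-\ell|\le C2^{-j}\big\}\diff t .
\]
By \eqref{eq:shift} and $q\ge2^j$, the measure in the integrand is $\lesssim(1+2^j|t-\tau|)^{-2}$. This proves \eqref{eq:interaction}.
\end{proof}

\end{document}
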